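# Convexifying Representation in Redistricting: Sharp Guarantees for Dual Bounds from Linear Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected number of seats in a districting plan is a sum of probit functions of ratios. Fravel et al. [4] bound it by ordering the districts and adding linear cuts on the district totals. This nearly closes the gap for one ratio and does little for two. We ask what such bounds can guarantee. For $m$ districts with equal denominators and optimum $v$, we prove that the convex hull of the ordered plans gives a bound of at most $2v-v^2/m$. This holds for every feasible region and every probit curve, and for integer $v$ it is sharp to within $v/m$. Denominators that vary by $\pm25\%$ raise the factor from $2$ to at most $31/15$. Polynomially many cuts, computed in parallel, nearly attain the guarantee, and any constant factor requires polynomially many. With two ratios, no ordering gives any guarantee.

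## 1 Introduction

This paper concerns dual bounds for the problem

$$
\text{Maximize}\quad \Psi(p)=\sum_{j=1}^m\phi\Big(\frac{y_j}{z_j}\Big)\qquad\text{s.t.}\quad p=(y_j,z_j)_{j=1}^m\in P, \tag{1}
$$

where $P$ is finite and $\phi$ is nondecreasing. In redistricting, $z_j$ counts the voters of district $j$, and $y_j$ counts those in a group of interest. The *link* $\phi$ gives the probability that this group wins the seat. The main example is the probit $\phi(r)=\Phi(\beta r-\beta_0)$, where $\beta>0$ and $\Phi$ is the standard normal distribution function.

### 1.1 Background on Gradient Cuts

Fravel, Hildebrand, Goedert, Travis and Pierson [4] compute dual bounds for (1), using the contiguity constraints of Validi et al. [12]. They break symmetry by ordering the districts by $y_j$. Their *gradient cuts* then enclose $P$ in a polyhedron, with each inequality obtained by optimizing a linear function over the plans. The maximum of $\Psi$ over this polyhedron is a dual bound.

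They report two surprises. The bound is nearly tight, although $\Psi$ is neither convex nor concave. Yet the method is ineffective when $\phi$ is applied to a sum of two ratios.

No valid linear inequality removes a point of $\operatorname{conv}P$. This raises our question: **how much better than the best plan can an average of ordered plans appear to be, and how many cuts are needed to certify the answer?**

### 1.2 Linear Optimization used for Nonlinear Objectives

A convex objective has the same maximum over $P$ and $\operatorname{conv}P$. Onn and Rothblum [8] use this to reduce convex maximization to linear optimization. Mittal and Schulz [7] approximate sums of a fixed number of ratios, using a stronger oracle.

Aubin and Ekeland [1] and Udell and Boyd [11] bound the loss from convexifying a separable objective under few coupling constraints. Here it is the feasible region that is convexified, and its constraints are arbitrary.

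Ordering is used by Kim et al. [5] to convexify permutation-invariant sets, and by Chakrabarty and Swamy [2] to minimize symmetric norms. None of these results bounds the gap for (1), and we know of no earlier guarantee for it.

### 1.3 Contributions

Let $\mathrm{OPT}$ and $\mathrm{CH}$ be the optimal values of $\Psi$ over $P$ and $\operatorname{conv}P$. Suppose that all denominators lie within a factor $\kappa$ of each other, and put $\kappa^*=(1+\kappa)^2/(4\kappa)$. We show that the gap is controlled by the order and by the convexity of the *odds* $\phi/(1-\phi)$.

| Link | Order | Worst case of CH/OPT |
|---|---|---|
| Convex odds | ratio | exactly $1+\kappa$ |
| Convex square root of odds | ratio | exactly $1+\kappa^*$ |
| Probit | ratio, or margin with $\kappa\le5/3$ | in $[2,\,1+\kappa^*]$ |
| Probit with $\beta_0\le3$ | numerator, $\kappa\le 5/3$ | at most $1+\kappa^*$ |
| Probit | numerator, $\kappa>1$ | exactly $m$ |
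| Nondecreasing | ratio | in $[H_{m-1},H_m]$ |
| Probit of two ratios | any | unbounded |

*Table 1. The orders are defined in Section 2, and $H_m$ is the harmonic number. Entries that do not involve $m$ are suprema over $m$.*

The fourth row covers the order and the calibration $\beta_0=2.827$ used in [4]. The fifth row shows that this order can fail completely for other probits. The margin order repairs the failure and is still linear.

The upper bounds in the first four rows come from one new family of cuts. We also show that a constant factor requires $m^{\Theta(1)}$ cuts, whether they are computed in sequence or in parallel. This addresses two implementation questions raised in [4].

**On the scope of the results.** These are worst-case statements, and we report no experiments. They do not predict the gaps of a few percent observed in [4], and our extremal instances use steep links. We do not claim that the separation rule of [4] attains our guarantee.

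### 1.4 Outline

Section 2 defines the models. Section 3 proves the guarantees, and Section 4 counts the cuts. Section 5 constructs worst-case instances, and Section 6 treats two ratios. Section 7 concludes. Longer verifications are in the appendices.

## 2 Redistricting Models and Their Convex Hulls

An *instance* is a connected planar graph of parcels. Each parcel carries real data $0\le y\le z\le\text{population}$. A *plan* partitions the parcels into $m\ge2$ connected districts, each with population within a factor $1\pm\tau$ of the mean.

The *profile* of a labeled plan is its vector $p=(y_j,z_j)_j$ of district totals. We assume that $z_0\le z_j\le\kappa z_0$ in all plans, for given $z_0>0$ and $\kappa\ge1$. Write $r_j(p)=y_j/z_j$. For $\rho\in[0,1]^m$, write $\Psi(\rho)=\sum_j\phi(\rho_j)$.

**Definition 1 (Orders).** A profile is in

- *ratio order* if $y_j/z_j$ is nonincreasing in $j$;
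- *numerator order* if $y_j$ is nonincreasing in $j$;
- *margin order*, for a probit link, if $\beta y_j-\beta_0z_j$ is nonincreasing in $j$.

The last two are linear constraints. All three coincide when $\kappa=1$.

**Model 1 (Convex Hull Bound).** Fix an order, and let $P$ be the set of profiles of the labeled plans that obey it. Define

$$
\mathrm{OPT}=\max_{p\in P}\Psi(p),\qquad \mathrm{CH}=\sup_{p\in\operatorname{conv}P}\Psi(p).
$$

The order affects $\mathrm{CH}$ but not $\mathrm{OPT}$. Our upper bounds hold for every finite nonempty set of ordered profiles, so they allow any further constraints on plans.

**Definition 2 (Convex Odds).** A nondecreasing link $\phi:\mathbb R\to[0,1)$ has *convex odds* if $g=\phi/(1-\phi)$ is convex.

This is the increasing odds rate condition of Lando et al. [6]. It holds whenever $1-\phi$ is log-concave, since $1+g=e^{-\log(1-\phi)}$. For the logit, even $\sqrt g$ is convex. Appendix A proves the same for the probit.

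**Lemma 1.** *For every probit, $\sqrt g$ is convex.*

## 3 Guarantees for Single Ratio Objectives

Suppose that no plan is worth more than $v$ seats. We concede the first $v$ districts outright and bound the others by a convex function $h\ge\phi$. A plan could make $h$ large on a late district. The order then forces it to spend most of its value on the early districts, and the two effects cancel.

### 3.1 Compatible Majorants

Throughout this section, $\phi:\mathbb R\to[0,1)$ is nondecreasing.

**Definition 3 (Compatible Majorant).** A nondecreasing convex function $h\ge\phi$ is *compatible* with $P$ if every profile in $P$ satisfies

$$
(1-\phi(r_j))\,h(r_k)\le\phi(r_k)\qquad\text{for all } j\le k. \tag{2}
$$

Its *constant* is $K=\kappa^*$ if $\sqrt h$ is convex, and $K=\kappa$ otherwise.

For $0<v<m$, let $\theta_j=\theta_j(v)$ be the length of $[j-1,j]\cap[v,m]$. Thus $\sum_j\theta_j=m-v$ and $\sum_j(1-\theta_j)=v$.

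**Lemma 2.** *If $h$ is compatible and $q\in P$ has $\Psi(q)\le v$, then $\sum_j\theta_jh(r_j(q))\le\Psi(q)$.*

*Proof.* Write $r_j=r_j(q)$, and let $c=\min\{\phi(r_j):\theta_j<1\}$, so $c<1$. If $\theta_j<1$ and $\theta_k>0$, then $j-1<v<k$, so $j\le k$. Hence (2) gives $(1-c)h(r_k)\le\phi(r_k)$ whenever $\theta_k>0$. Therefore

$$
(1-c)\sum_k\theta_kh(r_k)\le\Psi(q)-\sum_j(1-\theta_j)\phi(r_j)\le\Psi(q)-cv\le(1-c)\Psi(q).\qquad\square
$$

The next lemma handles unequal denominators. Primes denote right derivatives.

**Lemma 3.** *There is $c>0$ such that, for all real $r,\rho$ and all $z\in[z_0,\kappa z_0]$,*

$$
cz\,h'(\rho)(r-\rho)\le h(r)-h(\rho)/K.
$$

*Proof.* Put $\zeta=cz$. For the constant $\kappa$, take $c=1/(\kappa z_0)$. Then $1/\kappa\le\zeta\le1$, and the left side is at most $\zeta(h(r)-h(\rho))\le h(r)-h(\rho)/\kappa$.

If $f=\sqrt h$ is convex, take $c=2/((1+\kappa)z_0)$. Then $|\zeta-1|\le(\kappa-1)/(\kappa+1)$, so $\zeta(2-\zeta)\ge1/\kappa^*$. Since $h'=2ff'$, the left side is at most

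$$
2\zeta f(\rho)\big(f(r)-f(\rho)\big)\le f(r)^2-\zeta(2-\zeta)f(\rho)^2.\qquad\square
$$

The number $\kappa^*$ is the constant of the classical Kantorovich inequality.

### 3.2 Odds Cuts

Define

$$
B_K(v)=v+\frac{Kv(m-v)}{m-v+Kv}=m-\frac{(m-v)^2}{m+(K-1)v}.
$$

This is an increasing bijection of $[0,m]$, and $B_K(v)\le(1+K)v$. Given a compatible majorant $h$, set $B=B_K$ if $h=g$, and $B(v)=(1+K)v$ otherwise.

> **Odds Cut.** Given $\rho\in[0,1]^m$ with $\Psi(\rho)>0$, let $v\in(0,m)$ solve $B(v)=\Psi(\rho)$. Define the linear function
> $$L_\rho(p)=\sum_{j=1}^m\theta_j(v)\,h'(\rho_j)\,(y_j-\rho_jz_j).$$
> The cut is $L_\rho(p)\le\max_{q\in P}L_\rho(q)$.

Like a gradient cut, this is a weighted sum of Dinkelbach's expressions $y_j-\rho_jz_j$ [3]. Only the weights differ.

**Proposition 4.** *Let $h$ be compatible. If $q\in P$ and $L_\rho(q)\ge0$, then $\Psi(q)\ge v$. Consequently, $\mathrm{CH}\le B(\mathrm{OPT})$.*

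*Proof.* We first show that

$$
\sum_j\theta_jh(\rho_j)\ge Kv. \tag{3}
$$

Since $\phi\le1$, we have $\sum_j\theta_j\phi(\rho_j)\ge B(v)-v$. If $B(v)=(1+K)v$, then (3) follows from $h\ge\phi$.

If $h=g$, the average of the $\phi(\rho_j)$ with weights $\theta_j/(m-v)$ is at least $Kv/(m-v+Kv)$. Apply Jensen's inequality to the increasing convex function $a\mapsto a/(1-a)$. The corresponding average of the $g(\rho_j)$ is then at least $Kv/(m-v)$, which is (3).

Lemma 3 and (3) now give

$$
\sum_j\theta_jh(r_j(q))\ge\frac1K\sum_j\theta_jh(\rho_j)+cL_\rho(q)\ge v.
$$

If $\Psi(q)<v$, this contradicts Lemma 2.

Finally, let $p\in\operatorname{conv}P$ have $\Psi(p)>0$, and take $\rho=r(p)$. Then $L_\rho(p)=0$, so some $q\in P$ has $L_\rho(q)\ge0$. Thus $v\le\mathrm{OPT}$, and $\Psi(p)=B(v)\le B(\mathrm{OPT})$. $\square$

**Theorem 5.** *Let $\phi$ have convex odds, and use the ratio order. Then*

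$$
\mathrm{CH}\le B_K(\mathrm{OPT})\le(1+K)\,\mathrm{OPT}
$$

*with $K=\kappa$. If $\sqrt g$ is convex, as it is for every probit, the same holds with $K=\kappa^*$. In particular, when $\kappa=1$,*

$$
1-\frac{\mathrm{CH}}m\ \ge\ \Big(1-\frac{\mathrm{OPT}}m\Big)^2. \tag{4}
$$

*Proof.* For $j\le k$ we have $\phi(r_j)\ge\phi(r_k)$, so $h=g$ satisfies (2). Apply Proposition 4 and Lemma 1. $\square$

*Remark 1.* Let $V$ be the value of the best known plan. Suppose that a point $p$ of an outer approximation has ratios in $[0,1]$ and $\Psi(p)>B(V)$. Maximize $L_{r(p)}$ over $P$. If the maximum is negative, the cut removes $p$. Otherwise the maximizer is a plan of value greater than $V$. So each such step either cuts off the point or improves the incumbent.

### 3.3 Linear Orders

The ratio order is a bilinear constraint. The factor $1+\kappa^*$ also holds under the two linear orders.

**Theorem 6.** *Let $\phi$ be a probit and $\kappa\le5/3$. Use either the margin order, or the numerator order with $\beta_0\le3$. Then*

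$$
\mathrm{CH}\le(1+\kappa^*)\,\mathrm{OPT}\le\tfrac{31}{15}\,\mathrm{OPT}.
$$

*Proof.* Appendix A constructs a nondecreasing function $W\ge\Phi$ with $\sqrt W$ convex. It equals $\Phi$ for $x\le-0.62$ and satisfies

$$
\Phi(1.2-0.6x)\,W(x)\le\Phi(x)\qquad\text{for }x\ge-0.62. \tag{5}
$$

Put $h(r)=W(\beta r-\beta_0)$ and $x_j=\beta r_j-\beta_0$. Fix $j\le k$. If $x_k\le-0.62$, then (2) is immediate. Otherwise, by (5), it suffices to show that $x_j\ge0.6x_k-1.2$.

In numerator order, $r_j\ge0.6r_k$, so $x_j\ge0.6x_k-0.4\beta_0\ge0.6x_k-1.2$.

In margin order, $z_jx_j\ge z_kx_k$, so $x_j\ge\min\{\frac35x_k,\frac53x_k\}$. This is at least $0.6x_k-1.2$ because $x_k\ge-9/8$.

Thus $h$ is compatible, and Proposition 4 applies. $\square$

## 4 The Number of Cuts

A *call* maximizes a linear function over $P$ and returns a maximizing profile. We first show that one round of calls, chosen without seeing the instance, is enough. The rounding in the proof adapts the sparsification of Chakrabarty and Swamy [2].

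**Theorem 7.** *In the setting of Theorem 5, let $0<\varepsilon\le1$. There is a list of $(2m/\varepsilon)^{O(1/\varepsilon)}$ functions $L_\rho$, depending only on $\phi,m,\kappa,\varepsilon$, with the following property. Make one call for each, and let $V$ be the best value of a returned profile, or $0$ if the list is empty. Then every ratio-ordered profile $p$ that satisfies the resulting cuts has*

$$
\Psi(p)\le(1+\varepsilon)^2B_K(V)+\varepsilon.
$$

*In particular, $V\le\mathrm{OPT}\le(1+\varepsilon)^2(1+K)V+\varepsilon$.*

*Proof.* The link is continuous because $g$ is convex. Let $\Lambda$ consist of $0$ and, for each integer $i\ge0$, the least $r\in[0,1]$ with $\phi(r)\ge(\varepsilon/m)(1+\varepsilon)^i$, when one exists. Let

$$
J=\big\{\min(m,\lceil(1+\varepsilon)^i\rceil):i\ge0\big\},
$$

and let $j^+$ be the least element of $J$ that is at least $j$.

List all nonincreasing $\rho\in\Lambda^m$ with $\Psi(\rho)>0$ and $\rho_j=\rho_{j^+}$ for every $j$. There are at most $2^{|J|+|\Lambda|}=(2m/\varepsilon)^{O(1/\varepsilon)}$ of them.

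Given $p$, round each $r_j(p)$ down to $\tilde r_j\in\Lambda$. Then $\Psi(p)\le(1+\varepsilon)\Psi(\tilde r)+\varepsilon$. Put $\rho_j=\tilde r_{j^+}$.

Every integer $n\in[1,m]$ has an element of $J$ in $[n/(1+\varepsilon),n]$. So if $n$ of the values $\phi(\tilde r_j)$ exceed some level, then at least $n/(1+\varepsilon)$ of the values $\phi(\rho_j)$ do. Integrating over levels gives

$$
\Psi(p)\le(1+\varepsilon)^2\Psi(\rho)+\varepsilon.
$$

If $\Psi(\rho)=0$, we are done. Otherwise $\rho$ is listed, and $L_\rho(p)\ge0$ because $\rho\le r(p)$. Since $p$ satisfies the cut, the returned profile $q$ has $L_\rho(q)\ge0$. Proposition 4 gives $\Psi(\rho)\le B_K(V)$. $\square$

Choosing the calls sequentially does not avoid the polynomial dependence on $m$.

**Theorem 8.** *For every $C\ge1$ there is $\delta>0$ such that, for every large $m$, some probit has the following property. Suppose that a deterministic algorithm sees $P$ only through calls. Suppose also that it returns $U$ with $\mathrm{OPT}\le U\le C(\mathrm{OPT}+1)$ on every ratio-ordered instance with $\kappa=1$. Then it makes at least $m^\delta$ calls on some such instance.*

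The proof is in Appendix C.

## 5 Worst-Case Instances

### 5.1 Realizing Profiles by Maps

All plans of an instance have the same statewide totals $\sum_jy_j$ and $\sum_jz_j$. For ratios near $1/2$, this is the only restriction.

**Lemma 9.** *Let $\tau<1/2$. Suppose that two profiles have the same totals, and that all their districts are sufficiently close to $(y,z)=(\frac12,1)$, in terms of $m$. Then, up to labeling, they are the profiles of the only two plans of an instance on a cycle. The same holds with several pairs $(y,z)$ per district.*

*Proof.* Take a cycle of $2m$ parcels of unit population. Each district consists of two adjacent parcels, so the plans are the two perfect matchings.

For each data column we must solve $c_{2j-1}+c_{2j}=a_j$ and $c_{2j}+c_{2j+1}=b_j$, with indices modulo $2m$. Start from $c_1=\frac14$ for $y$, or $c_1=\frac12$ for $z$, and solve successively. The last equation holds because $\sum a_j=\sum b_j$. Every parcel is close to $(\frac14,\frac12)$, so its data are admissible. $\square$

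**Lemma 10.** *Suppose that $n\ge2$ profiles have the same totals and that all their ratios lie within $1/(6n)$ of $1/2$. Then some instance has exactly these profiles, up to labeling, for every sufficiently small $\tau$.*

The proof, in Appendix B, uses some unpopulated parcels.

We describe a district by its denominator $z$ and its *score* $x$, setting

$$
y=z\Big(\frac12+\frac x\beta\Big),\qquad\phi(r)=G\big(\beta(r-\tfrac12)\big).
$$

The district is then worth $G(x)$, and $G=\Phi$ gives a probit. Totals agree when $\sum z_j$ and $\sum z_jx_j$ agree. Averaging profiles averages $z_j$ and $z_jx_j$. The value of an average therefore does not depend on $\beta$, and we take $\beta$ as large as the lemmas require.

### 5.2 Sharpness of the Constants

**Theorem 11.** *Let $v$ be an integer with $1\le v\le m-1$, and let $\tau<1/2$ and $\varepsilon>0$. There are a probit and an instance on a cycle with $\kappa=1$ such that $v\le\mathrm{OPT}\le v+\varepsilon$ and, however the plans are labeled,*

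$$
\mathrm{CH}\ge2v-\frac{v^2}m-\frac vm-\varepsilon.
$$

*Proof.* Let all denominators be $1$. In the first plan, every score is $\xi=\Phi^{-1}(v/m)$, so its labeling is irrelevant. The second plan has $v$ scores equal to $R^3$ and $m-1-v$ scores equal to $-R$. Its last score makes the sum $m\xi$. The first plan is worth $v$, and the value of the second tends to $v$ as $R\to\infty$.

Average the plans with weight $R^{-2}$ on the second. Then $v$ scores tend to $+\infty$, and $m-1-v$ scores tend to $\xi$. The value tends to $v+(m-1-v)v/m$. Apply Lemma 9. $\square$

Thus (4) is sharp for every seat share as $m\to\infty$, and no rule for labeling districts achieves a factor below $2$.

**Theorem 12.** *For every $\kappa\ge1$, the factors $1+\kappa$ and $1+\kappa^*$ in Theorem 5 are best possible for their respective classes of links.*

*Proof.* Let $G$ have odds $\max(x,0)^\gamma$, where $\gamma=1$ for the first class and $\gamma=2$ for the second. Fix $\zeta\in[1,\kappa]^n$ and a positive vector $a$ with $\sum_ia_i^\gamma=1$. Index both modulo $n$.

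The *main* districts are one leading district followed by blocks of sizes $M,M^2,\dots,M^n$. We define $n+1$ plans.

- In plan $l\in\{1,\dots,n\}$, block $i$ has denominator $\zeta_{i+l}$ and score $a_{i+l}M^{-i/\gamma}$. The leading district copies block 1.
- In plan $0$, all main denominators are $1$. The leading score is $R^2$, and the other main scores are $0$.

To equalize the totals, append as many spare districts as there are main districts. In each plan, give them the denominator $1+\kappa-\bar z$, where $\bar z$ is the mean main denominator. Give them a common negative score that makes $\sum z_jx_j=-1$.

For large $M$, all plans are in ratio order and $\mathrm{OPT}\le1+1/M$. Lemma 10 realizes them.

Give plan $0$ weight $1/R$, and share the remaining weight equally. As $R\to\infty$, the value of the leading district tends to $1$. The score in block $i$ tends to $\bar aM^{-i/\gamma}$, where $\bar a=\sum\zeta_ia_i/\sum\zeta_i$. Letting $M\to\infty$, the total value tends to $1+n\bar a^\gamma$.

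For $\gamma=1$, take $\zeta=(\kappa,1,\dots,1)$ and let $a\to(1,0,\dots,0)$. Then $n\bar a\to n\kappa/(n-1+\kappa)$, which tends to $\kappa$ as $n\to\infty$.

For $\gamma=2$, take $a$ proportional to $\zeta$. Let a fraction tending to $1/(1+\kappa)$ of the entries of $\zeta$ equal $\kappa$, and let the rest equal $1$. Then $n\bar a^2=n\sum\zeta_i^2/(\sum\zeta_i)^2\to\kappa^*$. $\square$

### 5.3 Dropping the Hypotheses

**Proposition 13.**

1. *For every $\kappa>1$, the supremum of $\mathrm{CH}/\mathrm{OPT}$ over probits and numerator-ordered instances is $m$.*
2. *The supremum over nonnegative nondecreasing links and ratio-ordered instances lies in $[H_{m-1},H_m]$.*

*Proof.* For $p\in\operatorname{conv}P$, the ratio $r_k(p)$ is a weighted average of ratios $r_k(q)$ with $q\in P$. Hence $\phi(r_k(p))\le\mathrm{OPT}$ in any order, and $\phi(r_k(p))\le\mathrm{OPT}/k$ in ratio order. This proves both upper bounds.

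For part 1, fix $\kappa\ge z_1>\dots>z_m\ge1$. In plan $i\le m$, put $z_ix_i=(2m-1)R$, and $z_jx_j=-R$ for $j\ne i$. These plans are in numerator order once $\beta$ is large. Their uniform average has $z_jx_j=R$ for all $j$. As $R\to\infty$, we get $\mathrm{OPT}\to1$ and $\mathrm{CH}\to m$.

For part 2, take unit denominators and $s_k=(2m)^{-k}$. Let $G$ be nondecreasing, equal to $0$ for $x\le0$, and equal to $1/k$ on $[s_k/m,s_k]$ for $1\le k<m$. Plan $k<m$ has $k$ scores $s_k$, then zeros, and last score $-ks_k$. Each plan is worth $1$. In their uniform average, district $k<m$ has score at least $s_k/m$, so $\mathrm{CH}\ge H_{m-1}$.

Lemma 10 realizes both families. (For $m=2$, the lower bound in part 2 is trivial.) $\square$

## 6 Multi-Ratio Objectives

The partisan objective of [4] combines two elections:

$$
\Psi=\sum_{j=1}^m\phi\Big(\frac{y_{j1}}{z_{j1}}+\frac{y_{j2}}{z_{j2}}\Big).
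$$

Profiles now have $4m$ coordinates. An average of two losing districts can be a winning district, which is a form of Simpson's paradox [10]. This can happen in every district at once.

**Theorem 14.** *Let $m\ge3$, $\tau<1/2$, $\kappa>1$ and $\varepsilon>0$. There are a probit and an instance on a cycle, with all denominators within a factor $\kappa$, such that $\mathrm{OPT}\le\varepsilon$ and $\mathrm{CH}\ge m-\varepsilon$, however the plans are labeled.*

*Proof.* A district of *type* $d$ has

$$
(y_1,z_1)=(1+d)\big(\tfrac12+d,\,1\big),\qquad(y_2,z_2)=(1-d)\big(\tfrac12-d,\,1\big).
$$

Its two ratios sum to $1$. Let the first plan have types $(m-1)\eta,-\eta,\dots,-\eta$, and let the second have their negatives. Both $\sum d$ and $\sum d^2$ agree, so all four totals agree. For small $\eta>0$, Lemma 9 applies and the denominators lie within a factor $\kappa$.

Consider the midpoint of types $d$ and $e$. Put $\mu=(d+e)/2$ and $\sigma=(d-e)/2$. The midpoint is the district of type $\mu$ with $\sigma^2$ added to each numerator. Its ratios therefore sum to $1+2\sigma^2/(1-\mu^2)$.

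Types from different plans differ by at least $\eta$. Under any labeling, every district of the midpoint of the two plans thus has ratio sum at least $1+\eta^2/2$. Take $\phi(r)=\Phi(\beta(r-1-\eta^2/4))$ with $\beta$ large. $\square$

*Remark 2.* Pooling the elections recovers a guarantee when turnout is stable. The pooled ratio $\hat r=(y_1+y_2)/(z_1+z_2)$ of a district satisfies

$$
r_1+r_2-2\hat r=\frac{(r_1-r_2)(z_2-z_1)}{z_1+z_2}.
$$

Suppose that this is at most $\Delta$ in absolute value in every feasible district. For a probit, replacing $r_1+r_2$ by $2\hat r$ then changes the value of a plan by at most $E=m\beta\Delta/\sqrt{2\pi}$. Let $\widehat{\mathrm{CH}}$ be the ratio-ordered bound for the pooled problem. Theorem 5 gives

$$
\mathrm{OPT}\le\widehat{\mathrm{CH}}+E\le(1+\kappa^*)\mathrm{OPT}+(2+\kappa^*)E.
$$

## 7 Conclusions

1. **Ordering strengthens the relaxation.** Without an order, the convex hull can overstate the optimum by a factor of $m$. With the ratio order, the factor for a probit is at most $1+\kappa^*$.
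2. **The choice of order matters.** For $\kappa\le5/3$, ordering by $y_j$ is safe when $\beta_0\le3$. Ordering by $\beta y_j-\beta_0z_j$ is safe for every probit.
3. **Cuts can be computed in parallel.** In ratio order, a fixed polynomial list of odds cuts gives both a plan and a constant-factor certificate, up to an additive $\varepsilon$.
4. **Two ratios need more than linear cuts.** In the worst case, even the full convex hull gives no information.

### 7.1 Future Work

For the probit with $\kappa>1$, we have located the worst-case factor only within $[2,1+\kappa^*]$. The worst case for one fixed calibration also remains open, and it may be much closer to $1$. A computational comparison of odds cuts with gradient cuts is a natural next step.

## Appendix A. Estimates for the Probit

Let $\lambda(x)=\Phi'(x)/\Phi(-x)$ be the normal hazard rate. We use Sampford's inequalities [9]: $0<\lambda'<1$ and $\lambda''>0$ on $\mathbb R$. Since $(\log\Phi)'(x)=\lambda(-x)$, the function $\Phi$ is log-concave.

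*Proof of Lemma 1.* Put $\ell(x)=\log\Phi(x)-\log\Phi(-x)$. Then

$$
\ell'=\lambda(x)+\lambda(-x)\ge2\lambda(0)=\sqrt{8/\pi},\qquad\ell''=\lambda'(x)-\lambda'(-x)>-1.
$$

The second derivative of $e^{\ell/2}$ has the sign of $\ell''+(\ell')^2/2$, which exceeds $4/\pi-1>0$. $\square$

*Construction of $W$.* The second derivative of $\sqrt\Phi$ has the sign of $-2x-\lambda(-x)$. This expression is decreasing and vanishes at $x_0\approx-0.6120$. So $\sqrt\Phi$ is convex to the left of $x_0$ and concave to the right.

Let $\sqrt W$ equal $\sqrt\Phi$ up to $x_0$ and follow its tangent line afterwards. Then $\sqrt W$ is convex and nondecreasing, and $W\ge\Phi$.

To four decimals, the tangent line is $0.7146+0.3182x$. Also, $\sqrt W\le0.52$ on $[-0.62,x_0]$. Hence $\sqrt W\le0.72+0.32x$ for $x\ge-0.62$. To prove (5), it suffices to show on this range that

$$
F(x):=\Phi(1.2-0.6x)(0.72+0.32x)^2\le\Phi(x).
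$$

The function $F$ is log-concave there. For any $a$ in the range, it is therefore bounded by $T(x)=F(a)e^{s(x-a)}$, where $s=(\log F)'(a)$. Since $\log\Phi-\log T$ is concave, $T\le\Phi$ holds on an interval if it holds at both ends. The following values are rounded to four decimals.

| Interval | $a$ | $F(a)$ | $s$ | $T$ at the ends | $\Phi$ at the ends |
|---|---|---|---|---|---|
| $[-0.62,\,0.25]$ | $-0.3$ | 0.3567 | 0.9248 | 0.2654, 0.5933 | 0.2676, 0.5987 |
| $[0.25,\,1.25]$ | $0.75$ | 0.7127 | 0.4330 | 0.5740, 0.8850 | 0.5987, 0.8944 |
| $[1.25,\,2]$ | $1.5$ | 0.8898 | 0.1630 | 0.8543, 0.9653 | 0.8944, 0.9772 |

Finally, $(\log F)'(2)=\frac8{17}-0.6\sqrt{2/\pi}<0$. So $F(x)\le F(2)=0.9248<\Phi(2)\le\Phi(x)$ for $x\ge2$. $\square$

## Appendix B. Proof of Lemma 10

Let the profiles be $(y^i_j,z^i_j)_j$ for $i\le n$, with ratios $r^i_j$ and common totals $Y,Z$. Put $\bar r=Y/Z$.

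**Step 1: Voters.** Create a *city* for each $a\in\{1,\dots,m\}^n$, with

$$
z(a)=Z\prod_i\frac{z^i_{a_i}}Z,\qquad y(a)=z(a)\Big(\bar r+\sum_i(r^i_{a_i}-\bar r)\Big).
$$

The last factor is within $\frac1{6n}+\frac13$ of $\frac12$, so $0\le y(a)\le z(a)$. For every $l$ we have $\sum_kz^l_k(r^l_k-\bar r)=0$. Hence the *slice* $S_{ij}=\{a:a_i=j\}$ has totals $(y^i_j,z^i_j)$.

**Step 2: Populations.** Let $A$ be the affine space of population vectors $\pi$ with $\pi(S_{ij})=D$ for all $i,j$. Take $D$ so large that the constant vector in $A$ exceeds every $z(a)$. Choose $\pi\in A$ near that vector, avoiding each of the finitely many sets $\{\pi:\pi(S)=D\}$ that does not contain $A$.

If $\pi(S)=D$, then the population of $S$ is constant on $A$. The indicator of $S$ therefore lies in the span of the slice indicators, so it has the form $\sum_if_i(a_i)$. If two of the $f_i$ were nonconstant, this sum would take at least three values. Thus $S$ is a union of parallel slices, and having population $D$, it is a single slice.

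Nonparallel slices intersect. For small $\tau$, the only population-balanced partitions of the cities are therefore $\{S_{i1},\dots,S_{im}\}$ for $i\le n$.

**Step 3: The graph.** Place the cities at distinct points of a segment of the horizontal axis. Let $w_i$ be a continuous piecewise-linear function on the segment with value $-a_i$ at city $a$. The graphs of $w_i+1,\dots,w_i+m$ are disjoint polygonal paths, and the $j$th contains exactly the cities of $S_{ij}$.

The union of all $nm$ paths is a connected plane graph. Its vertices are the cities, endpoints, bends and crossings. Give zero data to every vertex that is not a city. For each $i$, the $m$ disjoint paths extend to a partition into connected districts, by attaching the remaining vertices one at a time. $\square$

## Appendix C. Proof of Theorem 8

We hide a random profile from the algorithm, a standard device in oracle lower bounds (see, for example, [13]). Put

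$$
\alpha=\frac1{8C},\qquad M=\lceil\alpha^{-32}\rceil,\qquad n=\lfloor\log_Mm\rfloor-1,\qquad k=\lceil\alpha n\rceil.
$$

**Step 1: A cube of profiles.** Use unit denominators and blocks of sizes $M,\dots,M^n$. At least one district is left over. Define $t_i\ge1$ by $\Phi(-t_i)=M^{-i}$.

For $u\in[0,1]^n$, the profile $p(u)$ gives block $i$ the score $-u_it_i-(1-u_i)t_{i+1}$. The leftover districts share a score that makes the sum of all scores equal to $-R$. Take $R$ so large that they always come last and contribute at most $1$ in total. Then $p(u)$ is ordered, is affine in $u$, and has constant totals.

Block $i$ contributes $1$ if $u_i=1$. We claim that it contributes at most $\alpha$ if $u_i\le3/4$. The identity $\lambda'=\lambda(\lambda-t)$ and the bounds $0<\lambda'<1$ give $t\le\lambda(t)\le2t$ for $t\ge1$. With $d=t_{i+1}-t_i$,

$$
\int_{t_i}^{t_i+d/4}\lambda\ \ge\ \frac1{16}\int_{t_i}^{t_i+d}t\,dt\ \ge\ \frac1{32}\int_{t_i}^{t_i+d}\lambda=\frac{\log M}{32}.
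$$

Since $\lambda$ is the derivative of $-\log\Phi(-t)$, the contribution is at most $M^{-1/32}\le\alpha$.

Let $P_0$ consist of the $p(u)$ for which $u\in\{0,\frac34,1\}^n$ has at most $k$ entries equal to $1$. Then $\mathrm{OPT}(P_0)\le2\alpha n+2$. For $s\in\{0,1\}^n$, let $P_s=P_0\cup\{p(s)\}$. Lemma 10 realizes all these sets with one sufficiently large $\beta$.

**Step 2: One call rarely detects $p(s)$.** Let $s$ be uniformly random. On the cube, the objective of a call is $b\cdot u$ plus a constant. We show that $p(s)$ beats every member of $P_0$ with probability at most $(3/5)^k$.

If $b$ has at most $k$ positive entries, then $P_0$ contains a maximizer over the whole cube. Otherwise, scale $b$ so that its $k$th largest entry is $2$. Let $u$ be $1$ on the $k$ largest entries, $\frac34$ on the other positive entries, and $0$ elsewhere. Then $p(u)\in P_0$, and

$$
\Pr[b\cdot(s-u)>0]\le\prod_i\mathbb E\,e^{b_i(s_i-u_i)}.
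$$

The factors are bounded as follows.

- If $u_i=1$, the factor is at most $(1+e^{-2})/2<3/5$.
- If $u_i=\frac34$, then $0<b_i\le2$, and the factor is $e^{-b_i/4}\cosh(b_i/2)\le e^{-b_i/4+b_i^2/8}\le1$.
- If $u_i=0$, then $b_i\le0$, and the factor is at most $1$.

**Step 3: The contradiction.** Suppose that the algorithm makes fewer than $\frac12(5/3)^k$ calls on $P_0$. With probability at least $\frac12$, the vector $s$ has at least $n/2$ ones. By a union bound, there is such an $s$ for which every answer given on $P_0$ is also correct on $P_s$.

The same output $U$ must be valid for both instances. Therefore

$$
\frac n2\le\mathrm{OPT}(P_s)\le U\le C(2\alpha n+3)=\frac n4+3C.
$$

This fails once $n>12C$. Finally, $\frac12(5/3)^k\ge m^\delta$ for large $m$, with $\delta=\frac\alpha2\log_M(5/3)$. $\square$
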